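\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm,booktabs,enumerate,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{{\bm x}}\newcommand{\by}{{\bm y}}\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}\newcommand{\bd}{{\bm d}}\newcommand{\be}{{\bm e}}
\newcommand{\bp}{{\bm p}}\newcommand{\bq}{{\bm q}}\newcommand{\bh}{{\bm h}}
\newcommand{\bxi}{{\bm\xi}}\newcommand{\bzeta}{{\bm\zeta}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
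\title[Sharp complexity of extended ASAP]{Sharp complexity of the extended alternating structure-adapted proximal gradient algorithm with nonsmooth coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended alternating structure-adapted proximal gradient algorithm (eASAP; Y.~Gao, C.~Cui, W.~Zhang and D.~Han, arXiv:2406.17226) reduces its error function below $\eps$ in $O(\eps^{-2})$ sweeps, provided that the partial subdifferentials of the objective have the Aubin property. However, this property fails for the simplest nonsmooth couplings. We determine the complexity when the coupling is only Lipschitz and blockwise semiconvex. It remains $\Theta(\eps^{-2})$ for two blocks and for a random block order. For three or more blocks in cyclic order, it is $\Theta(\eps^{-4})$ with the usual proximal parameters and $\Theta(\eps^{-3})$ with tuned ones. The bounds are also sharp in the number of blocks, the Lipschitz constant and the initial gap. The lower bounds hold for convex objectives. They extend to all deterministic rules that choose a new block and its parameter from the past iterates and values, with parameters up to order $\eps^{-3}$. Finally, fixed convex semialgebraic $C^1$ functions of nine variables come arbitrarily close to the exponent $4$.
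\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{\bx,\by}\ J(\bx,\by):=F(\bx_1,\dots,\bx_s)+G(\by_1,\dots,\by_t)+H(\bx,\by),
\end{equation}
where $F$ and $G$ are smooth and the coupling function $H$ may be nonsmooth and nonseparable. In coupled tensor decomposition \cite{FCC}, for example, $F$ and $G$ fit two data sets and $H$ penalizes a norm of the mismatch between their factors. We write $\bz=(\bz_1,\dots,\bz_N)$ for the $N=s+t$ blocks and put $f(\bz):=F(\bx)+G(\by)$.

The ASAP algorithm of Nikolova and Tan \cite{NT} treats the case $N=2$. Gao, Cui, Zhang and Han \cite{GCZH} extended it to any $N$ under the name eASAP. One sweep replaces each block in turn by
\begin{equation}\label{prox}
\mathcal P_i^{\tau}(\bz):=\argmin_{\bz_i'}\Big\{H(\bz_i',\bz_{-i})+\langle\nabla_if(\bz),\bz_i'-\bz_i\rangle+\frac{\tau}{2}\|\bz_i'-\bz_i\|^2\Big\}.
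\end{equation}
Progress is measured by the \emph{error function}
\begin{equation}\label{err}
\E(\bz):=(\E_1(\bz),\dots,\E_N(\bz)),\qquad \E_i(\bz):=\bz_i-\mathcal P_i^{\rho}(\bz),
\end{equation}
where $\rho>0$ is a reference parameter. The zeros of $\E$ are the blockwise stationary points. They are critical points of $J$ under the regularity assumed in \cite{GCZH}, for instance when $H$ is $C^1$.

Gao et al.\ bound the mean of $\|\E\|^2$ over $K$ sweeps by $O(1/K)$. They assume that $H$ is blockwise semiconvex and that the partial subdifferentials of $J$ have the Aubin property at stationary points. The second assumption is restrictive. For the Laplacian coupling $H=|x-y|$, the partial subdifferential jumps across the line $x=y$, and the assumption fails at every stationary point on this line. We therefore ask: \emph{how fast does the error function decay without the Aubin property, and does the passage from two blocks to several have a price?}

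Qualitative differences between two and three blocks have been known since the examples of Powell \cite{Powell}; see \cite{GS,Tseng}. Convergence to Nash points of multiconvex problems was studied in \cite{XY}. The quantitative results that we know concern other settings. For smooth couplings, cyclic proximal methods need $O(\eps^{-2})$ sweeps up to logarithms \cite{CN,KL}, as random ones do. The methods of \cite{LTP} allow a nonsmooth nonseparable term but use its full proximal mapping. So do the variable smoothing methods of \cite{BW,Long}, whose schedule $k^{-1/3}$ and bound $O(\eps^{-3})$ resemble one of our upper bounds. As for lower bounds, Sun and Ye \cite{SY} showed that cyclic coordinate descent can be $N^2$ times slower than its random version on quadratics, and asked whether a large gap persists for all deterministic versions. Other fixed orders are examined numerically in \cite{KGHN} for smooth objectives. The gap of \cite{SY} is in the constant. We show that a nonsmooth coupling opens a gap in the exponent of $\eps$.

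Our results are the following.
\begin{enumerate}[1.]
\item Upper bounds. Two blocks, or a random order, give $O(\eps^{-2})$ sweeps with no continuity assumption on $H$. For Lipschitz $H$ and $N\ge3$, eASAP needs $O(\eps^{-4})$ sweeps. Deliberately shortening the steps improves this to $O(\eps^{-3})$ (Theorems \ref{thm:two} and \ref{thm:upper}).
\item Matching lower bounds. The main result, Theorem \ref{thm:lower}, shows that both exponents are exact, even for convex objectives. They cannot be improved by choosing the blocks and the parameters deterministically from the history of the run, as long as no block is taken twice in a row and the parameters stay below a threshold of order $\eps^{-3}$.
\item A fixed example. For each $\vartheta>1/4$ there is a convex semialgebraic $C^1$ function on $\R^9$ for which eASAP converges to a minimizer while $\|\E\|$ decays no faster than $k^{-\vartheta}$ (Theorem \ref{thm:fixed}). Thus the Aubin property cannot be dropped from the rate in \cite{GCZH}, and the Kurdyka--{\L}ojasiewicz property does not replace it.
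\end{enumerate}
Table \ref{tab} lists the orders. There $L$ is the Lipschitz constant of $H$ and $\Delta$ bounds the initial objective gap.

\begin{table}[ht]
\caption{Worst-case number of sweeps ($N$ block updates each) needed to reach $\|\E\|\le\eps$, for small $\eps$ and up to absolute constants.}\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{llll}
\toprule
Blocks & Order & Parameter & Sweeps\\
\midrule
$N=2$ & cyclic & $\tau=\rho$ & $\Delta/(\rho\eps^2)$\\
$N\ge2$ & random & $\tau=\rho$ & $\Delta/(\rho\eps^2)$, in expectation\\
$N\ge3$ & cyclic & $\tau=\rho$ & $N^2L^2\Delta/(\rho^3\eps^4)$\\
$N\ge3$ & cyclic & $\tau=NL/\eps$ & $NL\Delta/(\rho^2\eps^3)$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:pre} collects the tools and section \ref{sec:alg} describes the update rules. Section \ref{sec:cx} proves the upper and lower bounds. The fixed example is built in section \ref{sec:ex}, and section \ref{sec:end} records what remains open.

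\section{Preliminaries}\label{sec:pre}
All norms are Euclidean. We write $\bz_{-i}$ for the blocks other than $\bz_i$, and we identify a vector of one block with its extension by zero.

\subsection{Semiconvexity and strong convexity}
A function $\varphi$ is $\alpha$-semiconvex if $\varphi+\frac\alpha2\|\cdot\|^2$ is convex. If $\varphi$ is proper, closed and $c$-strongly convex with minimizer $\by^*$, then
\begin{equation}\label{sc}
\varphi(\by)\ge\varphi(\by^*)+\frac c2\|\by-\by^*\|^2,\qquad
\|\by-\by^*\|\le\frac{\|\bxi\|}{c}\quad\forall\,\bxi\in\partial\varphi(\by).
\end{equation}

\subsection{A smooth maximum}
Section \ref{sec:ex} uses the standard quadratic smoothing of a maximum. Let $\Sigma$ be the unit simplex. For a vector $P$ and $\eta\ge0$, put
\[
M_\eta(P):=\max_{\pi\in\Sigma}\big\{\langle\pi,P\rangle+\eta(1-\|\pi\|^2)\big\}.
\]
\begin{lemma}\label{lem:max}
The function $(P,\eta)\mapsto M_\eta(P)$ is convex, semialgebraic, nondecreasing in each argument, and $C^1$ where $\eta>0$. It lies between $\max_lP_l$ and $\max_lP_l+\eta$. It equals $P_j$ whenever $P_j\ge P_l+2\eta$ for all $l\ne j$.
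\end{lemma}
\begin{proof}
It is a maximum, over a compact semialgebraic set, of linear functions with nonnegative coefficients. For $\eta>0$ the maximizer is unique, which gives the $C^1$ property. The two bounds are immediate. The last claim follows from $\langle\pi,P\rangle\le P_j-2\eta(1-\pi_j)$ and $1-\|\pi\|^2\le2(1-\pi_j)$.
\end{proof}

\section{Extended ASAP with general update rules}\label{sec:alg}
We work under the following assumption.
\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[(i)]
\item $\nabla f$ is $\ell$-Lipschitz.
\item $H$ is proper and closed, and each $H(\cdot,\bz_{-i})$ is $\alpha$-semiconvex.
\item The initial point $\bu^0$ satisfies $J(\bu^0)-\inf J\le\Delta<\infty$.
\item The reference parameter satisfies $\rho\ge2\max\{\alpha,\ell\}$.
\end{enumerate}
\end{assumption}
When $H$ is also $L$-Lipschitz, we use the dimensionless quantities
\[
\omega:=\frac{L}{\rho\eps},\qquad\kappa:=N\omega .
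\]

\begin{algorithm}[ht]
\caption{eASAP with a general update rule.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Choose a block $i_k$ and a proximal parameter $\tau_k>0$.
\STATE Obtain $\bu^k$ from $\bu^{k-1}$ by replacing block $i_k$ with $\mathcal P^{\tau_k}_{i_k}(\bu^{k-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The cyclic order $i_k\equiv k\pmod N$ gives eASAP. In that case $\bz^k:=\bu^{kN}$ is the iterate after $k$ sweeps.

\begin{definition}\label{def:rule}
A \emph{deterministic rule} chooses $(i_k,\tau_k)$ as a function of $\bu^0,\dots,\bu^{k-1}$ and $J(\bu^0),\dots,J(\bu^{k-1})$, subject to $i_k\ne i_{k-1}$. It may depend on $N$, $L$, $\Delta$, $\rho$, $\eps$ and the block dimensions.
\end{definition}

\begin{remark}
In \cite{GCZH} the proximal parameters are called stepsizes, and the reference parameter is a constant multiple of the current stepsize. For bounded parameters this changes $\|\E\|$ by a bounded factor, by Lemma \ref{lem:step}(ii). We fix $\rho$ so that a rule cannot shrink the error function merely by enlarging $\tau_k$.
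\end{remark}

\section{Complexity analysis}\label{sec:cx}
Subsection \ref{sub:one} estimates the effect of one update, and subsection \ref{sub:up} deduces the upper bounds. Subsection \ref{sub:con} constructs a hard instance for a given deterministic rule. The lower bounds follow in subsection \ref{sub:low}.

\subsection{Descent and stability of one update}\label{sub:one}
The next two lemmas are routine; compare \cite{BST} and \cite[Section 4.4]{BS}.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} hold, $\bz\in\operatorname{dom}H$ and $\tau\ge\rho$. Put $\bz^+:=(\mathcal P_i^\tau(\bz),\bz_{-i})$ and $d:=\|\bz^+-\bz\|$. Then
\begin{enumerate}[\rm(i)]
\item $J(\bz^+)\le J(\bz)-\tau d^2/4$;
\item $d\le\|\E_i(\bz)\|\le2\tau d/\rho$;
\item $\|\E_i(\bz^+)\|\le3\tau d/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi^\tau_\bz(\by):=H(\bz_i+\by,\bz_{-i})+\langle\nabla_if(\bz),\by\rangle+\frac\tau2\|\by\|^2$. This function is $\rho/2$-strongly convex and is minimized at $\by:=\bz^+_i-\bz_i$. From $\varphi^\tau_\bz(\by)\le\varphi^\tau_\bz(\bm0)$ and the descent lemma for $f$, the objective drops by at least $(\tau-\ell)d^2/2$. This gives (i).

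Adding the minimality inequalities for $\varphi^\tau_\bz$ and $\varphi^\rho_\bz$ gives $d\le\|\E_i(\bz)\|$. Since $(\rho-\tau)\by\in\partial\varphi_\bz^\rho(\by)$, \eqref{sc} gives $\|\E_i(\bz)\|\le d+2(\tau-\rho)d/\rho$, hence (ii). Finally, $\nabla_if(\bz^+)-\nabla_if(\bz)-\tau\by$ belongs to $\partial\varphi^\rho_{\bz^+}(\bm0)$ and has norm at most $3\tau d/2$. So \eqref{sc} gives (iii).
\end{proof}

\begin{lemma}\label{lem:hold}
Let Assumption \ref{ass} hold and let $H$ be $L$-Lipschitz. If $\bz_i=\bz_i'$ and $\|\bz-\bz'\|\le D$, then
\[
\|\E_i(\bz)-\E_i(\bz')\|^2\le8LD/\rho+D^2 .
\]
\end{lemma}
\begin{proof}
Let $\by$ and $\by'$ minimize $\varphi:=\varphi^\rho_\bz$ and $\varphi':=\varphi^\rho_{\bz'}$. By \eqref{sc},
\[
\frac\rho2\|\by-\by'\|^2\le(\varphi-\varphi')(\by')-(\varphi-\varphi')(\by)\le2LD+\ell D\|\by-\by'\|.
\]
The last term is at most $\frac\rho4(D^2+\|\by-\by'\|^2)$, and the claim follows.
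\end{proof}

\subsection{Upper bounds}\label{sub:up}
Write $d_k:=\|\bu^k-\bu^{k-1}\|$. If all $\tau_k\ge\rho$, Lemma \ref{lem:step}(i) gives
\begin{equation}\label{energy}
\sum_{k\ge1}\tau_kd_k^2\le4\Delta .
\end{equation}
By Lemma \ref{lem:step}, an update controls the error of its own block just before and just after it is made. With two blocks this covers the whole error function. A random order covers it in expectation, by the usual argument \cite{Nes}.

\begin{theorem}\label{thm:two}
Let Assumption \ref{ass} hold.
\begin{enumerate}[\rm(i)]
\item For $N=2$, the cyclic order and $\tau_k\in[\rho,\bar\tau]$, we have $\sum_{k\ge1}\|\E(\bz^k)\|^2\le36\bar\tau\Delta/\rho^2$.
\item For independent uniform $i_k$ and $\tau_k=\rho$, we have $\sum_{k\ge0}\mathbb E\|\E(\bu^k)\|^2\le4N\Delta/\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemma \ref{lem:step} gives $\|\E_1(\bz^k)\|\le2\tau_{2k+1}d_{2k+1}/\rho$ and $\|\E_2(\bz^k)\|\le3\tau_{2k}d_{2k}/\rho$. Square, sum and use \eqref{energy}.

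(ii) The conditional expectation of $d_{k+1}^2$ is $\|\E(\bu^k)\|^2/N$. Take expectations in \eqref{energy}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $H$ be $L$-Lipschitz. If eASAP uses parameters in $[\underline\tau,\bar\tau]$ with $\underline\tau\ge\rho$, then
\begin{equation}\label{upper}
\frac1K\sum_{k=0}^{K-1}\|\E(\bz^k)\|^2\le\frac{32\bar\tau\Delta}{\rho^2K}+\frac{8N\Delta}{\underline\tau K}+\frac{32NL}{\rho}\sqrt{\frac{\Delta}{\underline\tau K}}\qquad\forall K\ge1 .
\end{equation}
Moreover, $\sum_k\|\E(\bz^k)\|^4<\infty$.
\end{theorem}
\begin{proof}
Put $D_k:=\|\bz^{k+1}-\bz^k\|$, so that $\sum_kD_k^2\le4\Delta/\underline\tau$. Lemma \ref{lem:step}(ii) at the points $\bu^{kN+i-1}$ gives
\begin{equation}\label{split}
\|\E(\bz^k)\|^2\le\frac{8\bar\tau}{\rho^2}\sum_{i=1}^N\tau_{kN+i}\,d_{kN+i}^2+2\sum_{i=1}^N\|\E_i(\bz^k)-\E_i(\bu^{kN+i-1})\|^2 .
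\end{equation}
The points $\bz^k$ and $\bu^{kN+i-1}$ share block $i$ and are within $D_k$ of each other. By Lemma \ref{lem:hold}, the last term is at most $16NLD_k/\rho+2ND_k^2$. Summing and using \eqref{energy} and the Cauchy--Schwarz inequality gives \eqref{upper}. The same estimate gives $\|\E(\bz^k)\|^2=O(D_k)$, whence the last claim.
\end{proof}

\begin{remark}\label{rem:plq}
\leavevmode
\begin{enumerate}[(i)]
\item Use the parameter $\rho(k+1)^{1/3}$ in sweep $k$, and apply \eqref{upper} to the sweeps $K,\dots,2K-1$. This gives $\min_{k<2K}\|\E(\bz^k)\|=O(K^{-1/3})$, with no knowledge of $L$ or $\eps$.
\item Let $H$ be finite, convex and piecewise linear-quadratic, as are the Gauss, Laplacian and uniform couplings in \cite[Table 1]{GCZH}. The graph of $\partial H$ is then a finite union of polyhedra \cite[12.30]{RW}, and the partial subdifferentials are projections of $\partial H$. Hence the single-valued map $(\by,\bz_{-i})\mapsto\operatorname{prox}_{H(\cdot,\bz_{-i})/\rho}(\by)$ has such a graph too. It is therefore piecewise affine \cite[2.48]{RW}, and so Lipschitz. Thus each $\E_i$ is Lipschitz, and \eqref{split} gives $\sum_k\|\E(\bz^k)\|^2<\infty$. For each such coupling the $O(1/K)$ rate holds without the Aubin property. By Theorem \ref{thm:lower}, its constant cannot be bounded in terms of $N$, $L$, $\Delta$ and the parameters.
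\end{enumerate}
\end{remark}

\subsection{Construction of a hard instance}\label{sub:con}
Let $A:=2^{15}$ and $C_0:=(800A)^2$; we make no attempt to optimize constants. In this subsection we assume
\begin{equation}\label{range}
N\ge3,\qquad\omega\ge C_0,\qquad\Delta\ge C_0\rho\eps^2,\qquad\rho\le\bar\tau\le\rho\omega^3/C_0,
\end{equation}
and we fix a deterministic rule with parameters in $(0,\bar\tau]$. Dividing the variables by $\eps$ and the objective by $\rho\eps^2$, we may suppose that $\rho=\eps=1$. Then $\omega=L$ and $\kappa=NL$.

As in the classical resisting oracle \cite{NY}, we prescribe the iterates first, using a new orthogonal direction at each update, and then realize them by a maximum of affine functions. Each update will lower $H$ only slightly. At every iterate, a third of the blocks could lower $H$ by much more. The small moves of the other blocks create and cancel these opportunities, so that none is present when its block takes a long step.

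\medskip\noindent\emph{Constants.} Put $\tau_*:=\min\{\bar\tau,\kappa\}$ and $n:=\lceil N/8\rceil$, so that $N/8\le n\le N/3$. Let
\begin{gather*}
r:=\frac7{\sqrt N},\qquad g:=2r,\qquad\beta:=\frac{L}{8\sqrt N},\qquad\delta:=\frac{A}{\kappa\sqrt N},\qquad w:=\tau_*\delta^2,\\
W:=8w,\qquad\gamma:=\frac{800Nw}{L},\qquad K:=\Big\lfloor\frac{\Delta}{2W}\Big\rfloor,\qquad v_j:=-jW .
\end{gather*}
Since $w\le A^2/(N^2L)$, the conditions \eqref{range} give
\begin{equation}\label{const}
\begin{gathered}
\bar\tau w\le\Big(\frac{L}{800N}\Big)^2,\qquad\bar\tau\gamma^2\le w,\qquad\beta\gamma\ge162w,\qquad\beta\delta n\ge4gr,\\
NW\le r^2/2,\qquad gr\le\Delta/4\le KW\le\Delta/2 .
\end{gathered}
\end{equation}
Block $a$ is spanned by the orthonormal vectors
\[
\be_{ak}\ (1\le k\le2K),\qquad\bp_{am}\ (-1\le m\le2K+1),\qquad\bq_{ab}\ (b\ne a),\qquad\bh_a .
\]

\noindent\emph{The path.} Let $\bu^0:=\bm0$. For $k=1,\dots,2K$, give the rule the points $\bu^0,\dots,\bu^{k-1}$ and the values $v_0,\dots,v_{k-1}$, and let $(i_k,\tau_k)$ be its answer. Fix any $i_0\ne i_1$, and regard block $i_0$ as updated at index $0$. Put
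\[
\theta_k:=\min\{1,\tau_*/\tau_k\},\qquad T_k:=\sum_{l=1}^k\theta_l,\qquad m_k:=\lfloor T_k/n\rfloor,\qquad\be_k:=\be_{i_kk},
\]
with $T_0=m_0=0$. We say that update $k$ has \emph{weight} $\theta_k$ and \emph{occupies} the interval $(T_{k-1},T_k]$. It is \emph{short} if $\theta_k<1$.

Let $\nu_{ab}(k)$ count the indices $1\le l\le k$ with $\{i_{l-1},i_l\}=\{a,b\}$. The coordinate along $\bq_{ab}$ stores $\gamma$ times this count, and is refreshed whenever block $a$ is updated. Precisely, with $i=i_k$, let $\mu_{kb}:=\nu_{ib}(k)-\langle\bq_{ib},\bu^{k-1}\rangle/\gamma$ and define $\bu^k:=\bu^{k-1}+\bd^k$ by
\begin{equation}\label{dk}
\bd^k:=\delta\sqrt{\theta_k}\,\be_k+\gamma\sum_{b\ne i}\mu_{kb}\bq_{ib}+\mathbf 1_{\{\theta_k<1\}}\frac{g}{\tau_k}\sum_{|m-m_k|\le1}\bp_{im}.
\end{equation}
The counters allow the current index to be read approximately from any $N-1$ blocks. For this purpose define the linear function
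\[
\chi_i(\bz):=\frac1\gamma\Big\langle\sum_{a\ne i}\bq_{ai}+\frac12\sum_{a,b\ne i,\ a\ne b}\bq_{ab},\ \bz\Big\rangle .
\]
It does not depend on block $i$, and $\|\nabla\chi_i\|\le N/\gamma$.

\begin{lemma}\label{lem:path}
The path has the following properties.
\begin{enumerate}[\rm(i)]
\item $\mu_{kb}\ge0$, $1\le\sum_b\mu_{kb}\le2$, and $|\langle\bq_{ab}-\bq_{ba},\bu^j\rangle|\le\gamma$.
\item $j-N\le\chi_i(\bu^j)\le j$ and $|\chi_i(\bu^j)-\chi_i(\bu^k)-(j-k)|\le\min\{|j-k|,N\}$.
\item $\delta\sqrt{\theta_k}\ge\gamma$ and $\tau_k\|\bd^k\|^2\le W$. If update $k$ is short, then $g^2/\tau_k\le\theta_kw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi_{ab}(j):=\nu_{ab}(j)-\langle\bq_{ab},\bu^j\rangle/\gamma$. Row $a$ of $\pi$ is zero until block $a$ is first updated, and it is zero at each update of $a$. At the next index one of its entries becomes $1$. The row then stays unchanged until the next update of $a$, which records this pending transition and one new transition. Together with $\nu_{ab}=\nu_{ba}$, this proves (i).

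The sum of $\nu_{ab}(j)$ over unordered pairs is $j$. Hence $j-\chi_i(\bu^j)$ is a sum of entries of $\pi(j)$ with coefficients in $[0,1]$, and it lies in $[0,N]$. From $j-1$ to $j$, only row $i_{j-1}$ increases and only row $i_j$ can decrease. So this sum changes by at most $1$, which proves (ii).

We have $\delta^2\theta_k\ge w/\bar\tau\ge\gamma^2$. A short update has $\bar\tau\ge\tau_k>\tau_*$, which forces $\tau_*=\kappa$. Then $g^2/\tau_k=196\theta_k/(N\kappa)\le\theta_kw$. The three terms of \eqref{dk} therefore contribute at most $w$, $4w$ and $3w$ to $\tau_k\|\bd^k\|^2$.
\end{proof}

\noindent\emph{The affine functions.} Fix $1\le k\le2K$ and let $i=i_k$. List the updates $l\in(k,2K]$ with $i_l\ne i$ in increasing order. Let $S^+$ be the shortest initial segment of total weight at least $n$, or the whole list if there is none. Define $S^-$ in the same way from the updates $l\in[1,k)$ with $i_l\ne i$, in decreasing order. Put $c_l:=1$ for the first $n$ members of each of $S^\pm$, and $c_l:=\sqrt{\theta_l}$ for the others. Define
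\[
\bzeta^k:=\beta\sum_{l\in S^-}c_l\be_l-\beta\sum_{l\in S^+}c_l\be_l,\qquad\tilde\bq^k:=\gamma\sum_{b\ne i}\mu_{kb}\bq_{bi}.
\]
On each side $\sum c_l^2\le2n+1\le N$, so $\|\bzeta^k\|\le L/4$. Finally let
\begin{equation}\label{Ak}
A_k(\bz):=v_k-W\chi_i(\bz-\bu^k)+\big\langle\bzeta^k-\tau_k(\bd^k-\tilde\bq^k),\,\bz-\bu^k\big\rangle-g\sum_{a\ne i}\langle\bh_a,\bz\rangle .
\end{equation}
The path is orthogonal to every $\bh_a$, and $\bzeta^k$ and $\tilde\bq^k$ vanish in block $i$. Hence
\begin{equation}\label{active}
A_k(\bu^k)=v_k,\qquad\nabla_{i_k}A_k=-\tau_k\bd^k .
\end{equation}
For $0\le j\le2K$, let $I_{kj}$ be the set of indices $l$ with $\min\{j,k\}<l\le\max\{j,k\}$ and $i_l\ne i_k$. Write $\theta(I_{kj})$ for its total weight.

\begin{lemma}\label{lem:support}
For $1\le k\le2K$ and $0\le j\le2K$,
\[
A_k(\bu^j)\le v_j-\tfrac12\beta\delta\min\{\theta(I_{kj}),n\}.
\]
\end{lemma}
\begin{proof}
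Write $i=i_k$ and $I=I_{kj}$. Consecutive updates use different blocks, so $I=\emptyset$ only for $j\in\{k-1,k\}$. These cases follow from \eqref{active} and $A_k(\bu^{k-1})=v_k+\tau_k\|\bd^k\|^2\le v_{k-1}$.

Let $I\ne\emptyset$, and put $n':=\min\{|I|,n\}\ge1$. Then
\[
A_k(\bu^j)-v_j=W\big(j-k-\chi_i(\bu^j-\bu^k)\big)+\tau_k\langle\bd^k-\tilde\bq^k,\bu^k-\bu^j\rangle-\sigma,
\]
where $\sigma:=\langle\bzeta^k,\bu^k-\bu^j\rangle$. Since $|j-k|\le2|I|+1$ and $N\le8n$, Lemma \ref{lem:path}(ii) bounds the first term by $8Wn'=64wn'$.

Split the second term according to \eqref{dk}. The $\be$-part is at most $\tau_k\delta^2\theta_k\le w$. By Lemma \ref{lem:path}(i), the $\bq$-part satisfies
\[
\tau_k\gamma\sum_b\mu_{kb}\langle\bq_{ib}-\bq_{bi},\bu^k-\bu^j\rangle\le4\tau_k\gamma^2\le4w .
\]
The $\bp$-part is nonpositive if $j>k$. If $j<k$, it is at most $3\sum_lg^2/\tau_l\le3w\sum_l\theta_l$, where $l$ runs over the short updates of block $i$ in $(j,k]$ with $m_l\ge m_k-2$. There are at most $|I|+1$ of these, and their total weight is at most $3n+1$. So the $\bp$-part is at most $12wn'$. Altogether,
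\[
A_k(\bu^j)-v_j\le81wn'-\sigma .
\]

The set $I$ is an initial segment of one of the two lists, and $\sigma=\beta\delta\sum_{l\in I\cap S}c_l\sqrt{\theta_l}$, where $S$ is the corresponding set $S^\pm$. Since $c_l\ge\sqrt{\theta_l}$, we get $\sigma\ge\beta\delta\min\{\theta(I),n\}$. Since weights are at most $1$, the first $n'$ members of $I$ lie in $S$ and have $c_l=1$. Hence $\sigma\ge\beta\gamma n'\ge162wn'$ by Lemma \ref{lem:path}(iii) and \eqref{const}. Thus $A_k(\bu^j)-v_j\le-\sigma/2$, and the claim follows.
\end{proof}

Call block $a$ \emph{free at $j$} if its updates occupy a total length of at most $1/2$ in each of the windows $(T_j-n,T_j]$ and $(T_j,T_j+n]$.

\begin{lemma}\label{lem:free}
At least $N/3$ blocks are free at each $j$. If $a$ is free at $j$, the point $\hat\bu^{j,a}:=\bu^j+r(\bp_{am_j}+\bh_a)$ satisfies $A_k(\hat\bu^{j,a})\le v_j-gr$ for every $k$.
\end{lemma}
\begin{proof}
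Each window excludes at most $2n-1$ blocks, which leaves at least $N-4n+2$. For $3\le N\le8$ this is $N-2\ge N/3$. For $N\ge9$ it is at least $(N-3)/2\ge N/3$.

By \eqref{Ak}, the difference $A_k(\hat\bu^{j,a})-A_k(\bu^j)$ is either $0$ or $-gr$. It is $-gr$ if $i_k\ne a$. It is also $-gr$ if $i_k=a$, update $k$ is short and $|m_k-m_j|\le1$. In these cases Lemma \ref{lem:support} gives the claim.

Now let $i_k=a$. If $(T_{k-1},T_k]$ lies in one of the two windows, then $\theta_k\le1/2$ and $|T_k-T_j|\le n$, so we are in the second case above. Otherwise either $T_k>T_j+n$ or $T_{k-1}<T_j-n$. Then one whole window is occupied by the updates $j+1,\dots,k$ or by the updates $k,\dots,j$. Block $a$ occupies a length of at most $1/2$ in it, so $\theta(I_{kj})\ge n-\frac12\ge n/2$. Lemma \ref{lem:support} and \eqref{const} give $A_k(\bu^j)\le v_j-\beta\delta n/4\le v_j-gr$.
\end{proof}

\subsection{Lower bounds}\label{sub:low}
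We now return to general $\rho$ and $\eps$.

\begin{theorem}\label{thm:lower}
Suppose that \eqref{range} holds. For every deterministic rule with parameters in $(0,\bar\tau]$, there is a convex, piecewise linear, $L$-Lipschitz function $H$ such that the following hold with $F=G=0$ and $\bu^0=\bm0$.
\begin{enumerate}[\rm(i)]
\item $H(\bu^0)-\min H\le\Delta$, and $H$ has a minimizer of norm at most $\sqrt{\Delta/\rho}+200N\Delta/L$.
\item The iterates of Algorithm \ref{alg} satisfy $\|\E(\bu^j)\|>\eps$ whenever
\[
\frac jN\le\frac{\Delta}{C_0\,\rho\eps^2}\,\max\Big\{\kappa,\ \frac{\rho\kappa^2}{\bar\tau}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize $\rho=\eps=1$ and use the objects of subsection \ref{sub:con}. With $\bh:=\sum_a\bh_a$, put
\[
B_0(\bz):=-\frac W\gamma\sum_{a\ne b}\langle\bq_{ab},\bz\rangle-g\langle\bh,\bz\rangle,\qquad
B_a(\bz):=-W(\chi_a(\bz)+N)-g\langle\bh,\bz\rangle\quad(1\le a\le N),
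\]
and define
\[
H:=\max\{v_{2K},\,A_1,\dots,A_{2K},\,B_0,\dots,B_N\}.
\]
We have $WN/\gamma=L/100$, $\|\bzeta^k\|\le L/4$, $\tau_k\|\bd^k-\tilde\bq^k\|\le5\sqrt{\bar\tau w}\le L/100$ and $g\|\bh\|=14$. So $H$ is $L$-Lipschitz.

\emph{The path is the run.} By Lemmas \ref{lem:path} and \ref{lem:support}, every piece of $H$ is at most $v_j$ at $\bu^j$. The value $v_j$ is attained by $A_j$ if $j\ge1$, and by $B_0$ if $j=0$. Thus $H(\bu^j)=v_j$. By \eqref{active}, $-\tau_k(\bu^k-\bu^{k-1})$ is a partial subgradient of $H$ in block $i_k$ at $\bu^k$. This is the optimality condition of the strongly convex problem \eqref{prox}. By induction, the rule applied to $H$ receives the data used in the construction and generates $\bu^1,\dots,\bu^{2K}$.

\emph{Proof of} (i). The point $\bu^{2K}$ minimizes $H$, and the initial gap is $2KW\le\Delta$. Note that $Kw\le\Delta/16$. The $\bq$-part of $\bu^{2K}$ has norm at most $4K\gamma\le200N\Delta/L$. Its $\be$-part has squared norm at most $2K\delta^2\le\Delta/8$. Its $\bp$-part vanishes unless $\tau_*=\kappa$. In that case its coordinates are at most $(3n+1)g/\kappa$ and sum to at most $6Kg/\kappa$. Its squared norm is then at most $24nKg^2/\kappa^2\le24nKw/\kappa\le\Delta/2$.

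\emph{Proof of} (ii). Let $j\le K$ and let $a$ be free at $j$. Every piece of $H$ is at most $v_j-gr$ at $\hat\bu^{j,a}$. For $A_k$ this is Lemma \ref{lem:free}. For $B_0,\dots,B_N$ it follows from the term in $\bh$, and for the constant it follows from $KW\ge gr$.

The vector $\by:=-\E_a(\bu^j)$ minimizes $H(\bu^j+\by)+\frac12\|\by\|^2$ over block $a$. Since $\chi_a$ does not depend on this block,
\[
v_j-NW-g\|\by\|\le B_a(\bu^j+\by)\le H(\bu^j+\by)\le H(\hat\bu^{j,a})+r^2\le v_j-r^2 .
\]
By \eqref{const}, $\|\by\|\ge r/4$. Summing over the free blocks gives
\[
\|\E(\bu^j)\|^2\ge\frac N3\cdot\frac{r^2}{16}=\frac{49}{48}>1 .
\]
Finally, $K\ge\Delta/(4W)=N\kappa^2\Delta/(32A^2\tau_*)$ and $\kappa^2/\tau_*=\max\{\kappa,\kappa^2/\bar\tau\}$.
\end{proof}

Short steps are also slow for an elementary reason.

\begin{lemma}\label{lem:lin}
Let $N\ge2$, $\omega\ge2$, $\Delta\ge4\rho\eps^2$ and $\tau_k=\tau\ge\rho$. There is a convex $L$-Lipschitz instance with initial gap $\Delta$ on which, for every order, $\|\E(\bu^j)\|=2\eps$ whenever $j/N\le\tau\Delta/(8\rho^2\eps^2)$.
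\end{lemma}
\begin{proof}
Take scalar blocks, $f=0$, $\bu^0=\bm0$ and $H(\bz)=\max\{-\Delta,-g\sum_iz_i\}$ with $g=2\rho\eps/\sqrt N$. Then $g^2/\rho\le\Delta/2$. While $H\ge-\Delta/2$, every $\E_i$ equals $-g/\rho$, and each update lowers $H$ by $g^2/\tau$.
\end{proof}

\begin{corollary}\label{cor}
Let $N\ge3$, $\omega\ge C_0N$ and $\Delta\ge C_0\rho\eps^2$. Consider all problems satisfying Assumption \ref{ass} with $L$-Lipschitz $H$. For any constant parameter $\tau\ge\rho$, the worst-case number of sweeps that eASAP needs to reach $\|\E\|\le\eps$ is, up to absolute constants,
\[
\frac{\Delta}{\rho\eps^2}\Big(\frac\tau\rho+\frac{\rho\kappa^2}{\tau}\Big).
\]
This is smallest at $\tau=\rho\kappa=NL/\eps$. No deterministic rule with parameters at most $\rho\omega^3/C_0$ improves on that choice by more than an absolute factor.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{upper} and $N\le\kappa^2$. For $\tau\ge\rho\kappa$ the lower bound is Lemma \ref{lem:lin}. For $\tau\le\rho\kappa$ it is Theorem \ref{thm:lower} with $\bar\tau=\tau$, which applies because $\kappa\le\omega^3/C_0$. The last claim is Theorem \ref{thm:lower} with $\bar\tau=\rho\omega^3/C_0$.
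\end{proof}

This proves the last two rows of Table \ref{tab}. The first two follow from Theorem \ref{thm:two} and Lemma \ref{lem:lin}.

\begin{remark}
\leavevmode
\begin{enumerate}[(i)]
\item Every deterministic rule with $\tau_k\le Ck$, for a fixed $C$, needs $\Omega(\eps^{-3})$ updates. To see this, truncate its parameters at $\bar\tau=\rho\omega^3/C_0$, which leaves the first $\bar\tau/C$ updates unchanged.
\item A greedy rule in the spirit of \cite{CHLZ} computes all $N$ candidate steps and takes the longest. With $\tau_k=\rho$ it satisfies the bound of Theorem \ref{thm:two}(ii), by the same proof. It falls outside Definition \ref{def:rule} because it inspects steps that it does not take.
\end{enumerate}
\end{remark}

\section{A fixed semialgebraic example}\label{sec:ex}
The instances of Theorem \ref{thm:lower} change with $\eps$, and their dimension grows. By Remark \ref{rem:plq}(ii), each of them eventually obeys an $O(1/K)$ rate. We now show that the power $4$ in the last claim of Theorem \ref{thm:upper} is also optimal for individual problems of fixed dimension.

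\begin{theorem}\label{thm:fixed}
Let $\tau,\rho>0$ and $\vartheta>1/4$. There are a convex, semialgebraic, Lipschitz $C^1$ function $H$ on $\R^3\times\R^3\times\R^3$, an initial point and a constant $c_0>0$ with the following property. For $F=G=0$ and the constant parameter $\tau$, eASAP converges to a minimizer of $H$, and
\[
\|\E(\bu^k)\|\ge c_0(k+1)^{-\vartheta}\qquad\forall k\ge0 .
\]
\end{theorem}
\begin{proof}
Choose an integer $m\ge3$ with $(m+1)/p\le\vartheta$, where $p:=4m-3$. Write $\bz_j=(a_j,b_j,c_j)$, with block indices taken modulo $3$. We construct $\bu^k$ for all large $k$, and start the algorithm at a large index divisible by $3$.

\emph{Step 1: the path.} Put $\lambda_k:=k^{-1/p}$ and $\by^k:=((-1)^k\lambda_k^{2m},0,\lambda_k)$. Let $\bu^k$ have block $j$ equal to $\by^j$ for $j=k-2,k-1,k$. The signs of the first coordinates follow the six-step cycle of Powell's example \cite{Powell}. Define
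\begin{gather*}
Q_j(a,b,c):=(-1)^ja+c-c^mb+\tfrac12(a^2+b^2+c^2),\qquad\phi(c):=c+c^{2m}+\tfrac12(c^2+c^{4m}),\\
v_k:=\phi(\lambda_{k-1})+\phi(\lambda_{k-2}),\qquad\bxi^k:=\tau(\by^{k-3}-\by^k)/v_k .
\end{gather*}
Then $Q_k(\by^k)=\phi(\lambda_k)$ and $v_k\sim2\lambda_k$.

For each fixed $l$ we have $\lambda_{k+l}=\lambda_k(1+l\lambda_k^p)^{-1/p}$. Hence $\by^k=Y_k(\lambda_{k-1})$ and $\bxi^k=\Xi_k(\lambda_{k-1})$ for maps $Y_k,\Xi_k$ that depend only on the parity of $k$. The denominator of $\Xi_k$ has a simple zero at $0$. So both maps are analytic and semialgebraic near $0$, with
\[
Y_k(c)=(0,0,c)+O(c^{2m}),\qquad\Xi_k(c)=O(c^{2m-1}).
\]

\emph{Step 2: the function.} Define six functions $P_j$ ($j$ modulo $6$) and three functions $B_j$ ($j$ modulo $3$) by
\begin{align*}
P_j(\bz)&:=Q_{j-1}(\bz_{j-1})+Q_{j-2}(\bz_{j-2})+\langle\Xi_j(c_{j-1}),\bz_j-Y_j(c_{j-1})\rangle+\tfrac12\|\bz_j-Y_j(c_{j-1})\|^2,\\
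B_j(\bz)&:=\phi(c_{j-1})+\phi(c_{j-2})-c_{j-1}^p-c_{j-1}^m(b_1+b_2+b_3)+\tfrac12(b_1^2+b_2^2+b_3^2).
\end{align*}
Each vanishes at the origin and has a positive definite Hessian there in the variables on which it depends. So all nine are convex on a small ball $\|\bz\|\le3R$. On this ball put
\[
H_0(\bz):=M_{\|\bz\|^{4m}}\big(P_1(\bz),\dots,P_6(\bz),B_1(\bz),B_2(\bz),B_3(\bz)\big),\qquad H_1:=\tfrac12\max\{H_0,0\}^2 .
\]
By Lemma \ref{lem:max}, $H_0$ is convex, semialgebraic and $C^1$ away from the origin. It is Lipschitz near the origin and vanishes there. Hence $H_1$ is convex and $C^1$ throughout the ball.

Choose $\Lambda$ so large that $C(\bz):=\Lambda(\|\bz\|-R)$ satisfies $C\le-2$ for $\|\bz\|\le R/2$ and $C\ge H_1+2$ for $2R\le\|\bz\|\le3R$. Let $H:=M_1(H_1,C)$ on the ball, and $H:=C$ outside it. By Lemma \ref{lem:max}, $H=H_1$ for $\|\bz\|\le R/2$ and $H=C$ for $\|\bz\|\ge2R$. So $H$ is convex, semialgebraic, Lipschitz and $C^1$, and the origin minimizes it.

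\emph{Step 3: the path is the run.} Write $\lambda=\lambda_k$ and let $k\to\infty$. At $\bu^k$ every $c_j$ equals $\lambda+O(\lambda^{p+1})$, and every $\bz_j-Y_j(c_{j-1})$ is $O(\lambda^{2m})$. So the last two terms of each $P_j$ are $O(\lambda^{p+2})$, and they vanish for $j=k$. For $j=k+2,\dots,k+5$, at least one of the two terms $\pm a$ in $P_j$ is negative. Using $\lambda_{k-2}-\lambda_k\sim2\lambda^{p+1}/p$, we find
\begin{equation}\label{margins}
\begin{aligned}
P_k(\bu^k)&=v_k, & P_{k+1}(\bu^k)&=v_k-(2/p+o(1))\lambda^{p+1},\\
B_j(\bu^k)&=v_k-(1+o(1))\lambda^p,\quad & P_{k+l}(\bu^k)&\le v_k-(2-o(1))\lambda^{2m}\quad(2\le l\le5).
\end{aligned}
\end{equation}
Since $\|\bu^k\|^{4m}=O(\lambda^{p+3})$, Lemma \ref{lem:max} shows that $H_0=P_k$ near $\bu^k$. The partial gradient of $H$ in block $k$ at $\bu^k$ is therefore $v_k\bxi^k=\tau(\by^{k-3}-\by^k)$. Block $k$ of $\bu^{k-1}$ is $\by^{k-3}$, so $\bu^k$ is the update of $\bu^{k-1}$. Clearly $\bu^k\to\bm0$.

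\emph{Step 4: the error in block $k-1$.} Obtain $\hat\bu$ from $\bu^k$ by setting $b_{k-1}=\lambda^{m+1}/\rho$. This lowers $P_k$, $P_{k+1}$ and all $B_j$ by $(1+o(1))\lambda^{2m+1}/\rho$. It changes the other four functions by $O(\lambda^{2m+1})$. By \eqref{margins} and Lemma \ref{lem:max}, $H_0(\hat\bu)\le v_k-(1-o(1))\lambda^{2m+1}/\rho$. Since $v_k\sim2\lambda$, for large $k$ we get
\[
H(\hat\bu)+\frac\rho2\|\hat\bu-\bu^k\|^2\le\frac{v_k^2}2-\frac{\lambda^{2m+2}}\rho .
\]
Let $\by:=-\E_{k-1}(\bu^k)$. By minimality, the same bound holds with $\bu^k+\by$ in place of $\hat\bu$. In particular $\by\to\bm0$, so $H=H_1$ at that point.

The function $B_{k-1}$ depends on block $k-1$ only through $b_{k-1}$. Hence
\[
H_0(\bu^k+\by)\ge B_{k-1}(\bu^k+\by)\ge v_k-2\lambda^p-2\lambda^m\|\by\| .
\]
Also $H_1\ge\frac12v_k^2+v_k(H_0-v_k)$ and $v_k\le3\lambda$. Combining these inequalities gives
\[
6\lambda^{p+1}+6\lambda^{m+1}\|\by\|\ge\lambda^{2m+2}/\rho .
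\]
As $p+1>2m+2$, we conclude that $\|\by\|\ge\lambda^{m+1}/(7\rho)\ge k^{-\vartheta}/(7\rho)$ for all large $k$.
\end{proof}

\begin{remark}
This example satisfies the structural hypotheses of the rate theorem in \cite{GCZH} other than the Aubin property. The coupling is convex and bounded below, its gradient is the product of its partial gradients, and the iterates are bounded. Being semialgebraic, the objective is also a Kurdyka--{\L}ojasiewicz function \cite{BST}. Yet for $\vartheta<1/2$, even $\min_{k\le K}\|\E(\bz^k)\|^2$ is not $O(1/K)$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
Without the Aubin property, the extension of ASAP from two blocks to three raises the worst-case exponent from $2$ to $4$. Shorter steps lower it to $3$, and a random order restores $2$. Within the range of Theorem \ref{thm:lower}, no deterministic use of the past iterates and values goes below $3$.

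These statements concern blockwise stationarity, which is what the error function measures. Our lower bound does not cover rules that update a block twice in a row, or general rules whose parameters exceed $\rho\omega^3/C_0$. We do not know whether either freedom can lower the exponent. The couplings $\|\cdot\|_p^p$ with $p<1$ are not semiconvex and would need a separate analysis.

\end{document}
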